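\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hspace{\stretch{1}}$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{pr}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{Poisson and Diffusion Approximation of Quantum Trajectories,
Uniformly over Control Strategies, under a Lyapunov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated quantum measurements with a regular Markovian feedback are known to
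converge to a controlled stochastic Schr\"odinger equation. We prove an
approximation which requires no regularity of the strategy. Fix a finite horizon,
an observable of a finite-dimensional probe and a compact set of control values.
Every measurable, history-dependent strategy for the discrete or the continuous
model can be converted into a randomized strategy for the other one. The
trajectories are close in probability, the measurement record is reproduced up to a
small error in total variation, and both errors tend to zero uniformly over all
strategies. The conversion does not depend on the observed system. The Hamiltonian
and the couplings may be unbounded, provided that they depend continuously on the
control value and satisfy a Lyapunov condition, which is automatic in finite
dimension. Under the same assumptions we identify the limit points for continuous
state feedback and prove convergence of the optimal values of bounded continuous
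costs.
\end{abstract}

\section*{Introduction}

The conditional state of a continuously observed quantum system is a random process,
called a \textit{quantum trajectory}. When the system is steered by a control $u_t$,
there are two basic models.
\begin{enumerate}
\item For homodyne detection, with $\tilde W$ a Brownian motion,
\begin{equation}\label{DIF}
d\rho_t=\cL_{u_t}(\rho_t)dt+\big(C\rho_t+\rho_tC^*-\Tr[(C+C^*)\rho_t]\rho_t\big)d\tilde W_t .
\end{equation}
\item For photon counting, with $N$ a counting process of intensity $\Tr[C\rho_{t-}C^*]$,
\begin{equation}\label{POI}
d\rho_t=\cL_{u_t}(\rho_t)dt+\Big(\frac{C\rho_{t-}C^*}{\Tr[C\rho_{t-}C^*]}-\rho_{t-}\Big)
\big(dN_t-\Tr[C\rho_{t-}C^*]dt\big).
\end{equation}
\end{enumerate}
Here $\cL_u$ is a Lindblad generator and $C=C(u_t)$ is the coupling operator.

Pellegrini \cite{P1} derived both equations from the repeated interactions of Attal
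and Pautrat \cite{AP}. The system meets a fresh probe every $1/n$ units of time, the
probe is measured, and the next interaction is chosen in view of the result. His main
theorems give convergence in law for a two-level system and a fixed continuous
feedback $u_t=F(t,\rho_t)$ for which the limit equation is well posed.

Later work has enlarged the class of systems. Jump-diffusion limits in finite
dimension appear in \cite{P2}, and alternating interactions and memory effects in
\cite{JKV}. Kolokoltsov \cite{Ko2} treats infinite-dimensional systems with bounded
couplings and obtains rates for the transition semigroups. For unbounded couplings
without feedback, Bouten and van Handel \cite{BvH} prove convergence of the unitary
evolutions, and D\"urr, Hinrichs and Kolb \cite{DHK} prove a stochastic Trotter
formula for a self-adjoint coupling.

These results concern one limit dynamics, fixed in advance. But switching rules are
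discontinuous, and strategies computed by dynamic programming change with $n$. For
them there may be no limit at all. We show that the continuous model remains a
faithful description of the discrete one, and conversely. We work on a finite horizon,
with a fixed observable of a finite-dimensional probe and a compact control set. We
assume the Attal--Pautrat asymptotics on a dense domain, (A1), and a Lyapunov
condition which is uniform in the control, (A2).

The main result is Theorem \ref{main}. It converts \textit{every} Borel strategy for
either model into a strategy for the other, with an error $\varepsilon_n\to0$
\textit{independent of the strategy}. The error controls the trajectories in
probability and the whole measurement record in \textit{total variation}. To our
knowledge this is new even for a two-level atom. The theorem also covers imperfect
detection, simultaneous jumps and diffusion, and unbounded controlled operators.
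Theorem \ref{closed} extends the closed-loop statement of \cite{P1} to this setting:
for continuous feedback all limit points solve the closed-loop equation, and under
further Lipschitz assumptions there is only one. We obtain a rate only for two-level
probes and bounded coefficients, and we do not claim that (A2) is necessary.

The proof has two ingredients. The parallelogram identity reduces the problem to
finite dimension, uniformly over strategies. The noise is then sorted according to the
control value under which it is collected, and is translated from one model to the
other in blocks, slightly ahead of its use. Several tools are borrowed. Linear
equations under a reference probability come from quantum filtering
\cite{BH,Ho,BvHJ}. Condition (A2) is a variant of the criteria of Chebotarev and
Fagnola \cite{CF}; see \cite{Ho,MR,Ko1} for well-posedness with unbounded operators
under related conditions. The sorting rests on Knight's theorem \cite{Kn} and random
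time changes \cite[Chapter 6]{EK}, and is akin to the chattering lemma of control
theory \cite{KD}. Comparing experiments through Markov kernels is Le Cam's idea
\cite{LC}. Our uniqueness proof is an operator analogue of the superposition principle
for Fokker--Planck equations \cite{Fi}.

Section 1 describes the discrete model and reduces it to finite dimension. Section 2
introduces the continuous model and proves the two approximation theorems. Section 3
contains examples, the rate for a spin chain, and the application to optimal control.

\section{Discrete Trajectories with Arbitrary Control}

\subsection{Measurements, Strategies and Records}

The system space $\cH_0$ is separable, with an orthonormal basis $(e_k)$. Let $D$ be
the linear span of this basis and $\Pi_r$ the projector on its first $r$ vectors. A
\textit{finite matrix} is an operator with $A=\Pi_rA\Pi_r$ for some $r$. The set $\cS$
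of states carries the trace norm $\|\cdot\|_1$. We fix $\rho_0\in\cS$, a horizon $T$
and a compact metric space $\U$ of control values. The letter $c$ denotes constants
which may change from line to line.

Each probe has an orthonormal basis $X_0,\dots,X_m$ and arrives in the state $X_0$.
Under the control $u$, an interaction of length $1/n$ sends $x\otimes X_0$ to
$\sum_jL^n_j(u)x\otimes X_j$. The operators $L_j=L_j^n(u)$ are strongly Borel in $u$
and satisfy $\sum_jL_j^*L_j=I$. We then measure a fixed observable of the probe, whose
spectral projectors $(P_i)_{i\in\Sigma}$ may have any rank. The outcome $i$ acts on
the system by
$$\cE_i(\rho)=\sum_{j,l=0}^mp^i_{jl}\,L_j\rho L_l^*,\qquad p^i_{jl}=\langle X_l,P_iX_j\rangle .$$
The matrices $p^i$ are positive and their sum is the identity.

\begin{df}
A strategy of level $n$ is a sequence of $\U$-valued Borel functions
$u_k=u_k(\eta,\omega_1,\dots,\omega_k)$ of the outcomes and of a seed $\eta$, uniform
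on $[0,1]$. Under the physical law $\PP$, given the past, $\omega_{k+1}=i$ with
probability $\Tr\cE_i(\rho^n_k)$, and then
$\rho^n_{k+1}=\cE_i(\rho^n_k)/\Tr\cE_i(\rho^n_k)$. Here $\rho^n_0=\rho_0$ and $\cE_i$
is evaluated at $u_k$.
\end{df}

In particular, $u_k$ may be any Borel function of $\rho^n_0,\dots,\rho^n_k$. In
continuous time, $\rho^n_t$ denotes the state after $[nt]$ steps, and similarly for
other sequences. The control is $u_t=u_k$ on $(k/n,(k+1)/n]$.

Put $\pi_i=p^i_{00}$, $\Sigma_d=\{i:\pi_i>0\}$, $\Sigma_c=\Sigma\setminus\Sigma_d$ and
$\lambda=|\Sigma_c|$. For $i\in\Sigma_c$ we have $p^i_{j0}=p^i_{0j}=0$. Choose real
functions $\chi_1,\dots,\chi_d$, zero on $\Sigma_c$, such that
$1,\chi_1,\dots,\chi_d$ is an orthonormal basis of $L^2(\pi)$. The outcomes are
encoded, without loss, in the \textit{record} $Y^n=(W^n,N^n)$:
$$W^{n,a}_t=\frac1{\sqrt n}\sum_{k\le nt}\chi_a(\omega_k),\qquad
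N^{n,i}_t=\sum_{k\le nt}\mathbf 1_{\omega_k=i}\qquad(1\le a\le d,\ i\in\Sigma_c).$$

For $n>\lambda$, the \textit{reference law} $\Q$ makes the seed and the outcomes
independent, with outcome probabilities $q_i=1/n$ on $\Sigma_c$ and
$q_i=\pi_i(1-\lambda/n)$ on $\Sigma_d$. The symbol $\E$ always refers to a reference
law, and $\bar Y^n=Y^n-\E Y^n$. Define
$$\sigma^n_0=\rho_0,\qquad \sigma^n_{k+1}=\cE_{\omega_{k+1}}(\sigma^n_k)/q_{\omega_{k+1}},
\qquad z^n_k=\Tr\sigma^n_k .$$
Then $z^n$ is the density martingale of $\PP$ with respect to $\Q$, and
$\rho^n=\sigma^n/z^n$. Throughout, a quotient $\sigma/\Tr\sigma$ is read as $\rho_0$
when $\sigma=0$.

\subsection{Asymptotic Assumptions}

\noindent\textbf{(A1)} There are linear maps $G(u)^*,C_1(u)^*,\dots,C_m(u)^*$ from $D$
to $\cH_0$ such that, for each $x\in D$ and uniformly in $u$,
$$n\big(L^n_0(u)^*x-x\big)\to G(u)^*x,\qquad \sqrt n\,L^n_j(u)^*x\to C_j(u)^*x\quad(j\ge1),$$
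and these limits are continuous in $u$.
\smallskip

Formally $G=-iH-\frac12\sum_jC_j^*C_j$, but only the adjoints are needed. For
instance, $C_j\sigma C_l^*$ denotes the form
$(x,y)\mapsto\langle C_j^*x,\sigma C_l^*y\rangle$ on $D$, and $\Pi_rC_j$ is the bounded
operator $(C_j^*\Pi_r)^*$. With $\gamma_{aj}=\sum_i\chi_a(i)p^i_{j0}$, put
$$\cL_u(\sigma)=G\sigma+\sigma G^*+\sum_{j\ge1}C_j\sigma C_j^*,\qquad
\cL_u^*(A)=G^*A+AG+\sum_{j\ge1}C_j^*AC_j,$$
$$\cM^a_u(\sigma)=\sum_{j\ge1}\big(\gamma_{aj}C_j\sigma+\bar\gamma_{aj}\sigma C_j^*\big),\qquad
\cM^i_u(\sigma)=\sum_{j,l\ge1}p^i_{jl}C_j\sigma C_l^*-\sigma\quad(i\in\Sigma_c).$$
For a finite matrix $A$, the operator $\cL_u^*(A)$ has finite rank and is norm
continuous in $u$.
\smallskip

\noindent\textbf{(A2)} There are finite matrices $0\le A_s\le I$ and bounded operators
$R_s\ge0$, with $A_s\to I$ and $R_s\to0$ strongly as the integer $s$ tends to
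infinity, such that
$$\cL_u^*(A_s)\ge-R_s\qquad\text{for all }u\in\U .$$

In finite dimension one takes $A_s=I$ and $R_s=0$. We call \textit{energy} a diagonal
operator $\Lambda\ge I$, with eigenvalues tending to infinity, such that (A2) holds
with $A_s=(I-\Lambda/s)_+$ and $R_s=c(I-A_s)$. Assumptions (A1) and (A2) are in force
until the end of Section 2.

Let $b$ run over the components of the record. Expanding $\cE_\omega/q_\omega$ as a
function of $\omega$ gives the exact equation
\begin{equation}\label{disc}
\sigma^n_{k+1}-\sigma^n_k=\frac1n\cL^n_{u_k}(\sigma^n_k)
+\sum_b\cM^{n,b}_{u_k}(\sigma^n_k)\big(\bar Y^{n,b}_{(k+1)/n}-\bar Y^{n,b}_{k/n}\big),
\end{equation}
where $\cL^n=n(\sum_i\cE_i-\mathrm{id})$ and
$$\cM^{n,a}=\frac{\sqrt n}{1-\lambda/n}\sum_i\chi_a(i)\cE_i,\qquad
\cM^{n,i}=n\cE_i-\frac1{1-\lambda/n}\sum_{i'\in\Sigma_d}\cE_{i'} .$$
By (A1) and $\sum_i\chi_a(i)\pi_i=0$, the maps $\Pi_r\cL^n_u(\cdot)\Pi_r$ and
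$\Pi_r\cM^{n,b}_u(\cdot)\Pi_r$ converge to $\Pi_r\cL_u(\cdot)\Pi_r$ and
$\Pi_r\cM^b_u(\cdot)\Pi_r$. The convergence is in norm, as maps on the trace class,
and is uniform in $u$.

\subsection{Reduction to Finite Dimension}

Define $\sigma^{n,[r]}$ like $\sigma^n$, with the same outcomes and control values,
but compress by $\Pi_r$ at time $0$ and after every step. Let $\Delta(n,r)$ be the
supremum of $\E\|\sigma^n_\tau-\sigma^{n,[r]}_\tau\|_1$ over all strategies of level
$n$ and all stopping times $\tau\le[nT]$.

\begin{pr}\label{trunc}
We have $\Delta(n,r)\to0$ as $\min(n,r)\to\infty$.
\end{pr}

\begin{pf}
Take any sequence of pairs $(n,r)$ with $\min(n,r)\to\infty$, with corresponding
strategies and stopping times. Let $\psi_0$ be a purification of $\rho_0$, and keep
the used probes as tensor factors:
$$\psi_{k+1}=q_{\omega_{k+1}}^{-1/2}\sum_jL^n_j(u_k)\psi_k\otimes P_{\omega_{k+1}}X_j .$$
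Define $\tilde\psi_k$ in the same way, applying $\Pi_r$ initially and after every
step. The reduced operators of these vectors on $\cH_0$ are $\sigma^n_k$ and
$\sigma_k^{n,[r]}$. Their squared norms form a martingale and a supermartingale. Let
$\mu_k$ be the reduced operator of $\psi_k+\tilde\psi_k$, so that $\E\Tr\mu_k\le4$.

Fix $s$. For large $r$ we have $A_s=\Pi_rA_s\Pi_r$, so $A_s$ does not see the last
projection:
$$\E\big[\Tr(A_s\mu_{k+1})\mid\eta,\omega_1,\dots,\omega_k\big]=\sum_j\Tr(L_j^*A_sL_j\,\mu_k).$$
By (A1), it follows that
$$\E\|\psi_\tau+\tilde\psi_\tau\|^2\ge\E\Tr(A_s\mu_\tau)
=4\Tr(A_s\rho_0)+\frac1n\E\sum_{k<\tau}\Tr\big(\cL^*_{u_k}(A_s)\mu_k\big)+o(1).$$
The positive operators $n^{-1}\E\sum_{k<\tau}\mu_k$ have trace at most $4T$. Along a
subsequence they converge entrywise to a positive trace class operator $\mu$. The
$\cL_u^*(A_s)$, $u\in\U$, form a norm compact set of compact operators. They are
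therefore uniformly close to their compressions by $\Pi_l$, and
$\cL_u^*(A_s)\ge-\Pi_lR_s\Pi_l-\epsilon_{s,l}I$ with $\lim_l\epsilon_{s,l}=0$. Passing
to the limit along the subsequence, and then in $l$, we get
$$\liminf\E\|\psi_\tau+\tilde\psi_\tau\|^2\ge4\Tr(A_s\rho_0)-\Tr(R_s\mu).$$
The right side tends to $4$ as $s\to\infty$. The parallelogram identity now gives
$\E\|\psi_\tau-\tilde\psi_\tau\|^2\to0$. Finally,
$\E\|\sigma^n_\tau-\sigma^{n,[r]}_\tau\|_1\le2(\E\|\psi_\tau-\tilde\psi_\tau\|^2)^{1/2}$.
\end{pf}

\section{Approximation by Continuous Models}

\subsection{The Jump-Diffusion Equation with Control}

On a filtered space $(\Omega,(\cF_t),\Q)$, let $Y=(W,N)$ consist of $d$ standard
Brownian motions and $\lambda$ Poisson processes of rate one, independent and taken
with respect to $(\cF_t)$. Put $\bar Y=Y-\E Y$, and let $u$ be a predictable
$\U$-valued process.

\begin{df}\label{sol}
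A solution is an adapted process $\sigma$ of positive trace class operators,
c\`adl\`ag in trace norm, such that $z=\Tr\sigma$ is a martingale and, as forms on $D$,
\begin{equation}\label{lin}
d\sigma_t=\cL_{u_t}(\sigma_t)\,dt+\sum_b\cM^b_{u_t}(\sigma_{t-})\,d\bar Y^b_t,\qquad\sigma_0=\rho_0 .
\end{equation}
The quantum trajectory is $\rho=\sigma/z$ under the physical law $\PP=z_T\Q$. We call
$u$ a continuous-time strategy if it is predictable for the filtration generated by
$Y$ and an independent seed $\eta$. A closed-loop solution for
$F:[0,T]\times\cS\to\U$ is a solution, on some filtered space, with
$u_t=F(t,\sigma_{t-}/z_{t-})$.
\end{df}

This linear formulation is the usual one for unbounded couplings \cite{Ho}. In finite
dimension, It\^o's formula and Girsanov's theorem turn it into the nonlinear equation
for $\rho$ under $\PP$ \cite{BH}. For $m=1$ one finds (\ref{DIF}), with $C$ multiplied
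by a phase, if the observable is not diagonal. One finds (\ref{POI}) if it is diagonal
with two eigenvalues.

The next assumption is used only for uniqueness in closed loop. It holds in finite
dimension if the coefficients are Lipschitz in $u$.
\smallskip

\noindent\textbf{(A3)} For $j$ in some set $J$, $C_j(u)$ is bounded and Lipschitz in
norm. The other $C_j$ do not depend on $u$. On $D$,
$$G(u)^*=G_0^*+iH(u)-\tfrac12\sum_{j\in J}C_j(u)^*C_j(u),$$
where $H(u)$ is symmetric on the domain of $\Lambda^{1/2}$ and
$\|(H(u)-H(v))y\|\le c\dist(u,v)\|\Lambda^{1/2}y\|$. Here either $\Lambda=I$, or
$\Lambda$ is an energy and $\Tr(\Lambda\rho_0)<\infty$.

\begin{pr}\label{uniq}
For a given control there is at most one solution. If (A3) holds and $F$ is Borel and
Lipschitz in $\rho$, uniformly in $t$, then two closed-loop solutions with the same
filtration and the same $Y$ coincide.
\end{pr}

\begin{pf}
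\textit{Step 1: unobserved noises.} The matrix
$\kappa_{jl}=\sum_{i\in\Sigma_d}(p^i_{jl}-p^i_{j0}p^i_{0l}/\pi_i)$, $j,l\ge1$, is a sum
of Schur complements, hence positive. On an auxiliary space, with expectation $\E'$,
take the following independent objects: a random unit vector $\psi_0$ with
$\E'\psi_0\psi_0^*=\rho_0$, a complex Brownian motion $V$ with
$[V_j,\bar V_l]_t=\kappa_{jl}t$, and centered Gaussian vectors $\zeta^{i,k}$
($i\in\Sigma_c$, $k\ge1$) with covariance $(p^i_{jl})_{j,l\ge1}$. On the product space,
$\zeta^{i,k}$ is revealed at the $k$-th jump of $N^i$, and $\E$ includes $\E'$. Put
$C_{-1}=G$, $C_0=I$ and
$$Z_{-1}=t,\quad Z_0=\sum_{i\in\Sigma_c}\Big(\frac t2-N^i_t\Big),\quad
Z_j=\sum_a\gamma_{aj}W^a_t+V_j(t)+\sum_{i\in\Sigma_c}\sum_{k\le N^i_t}\zeta_j^{i,k}\quad(j\ge1).$$
Let $Z'_j=\E'Z_j$ and $\Gamma_{jl}=\E'[Z_j,\bar Z_l]$. The matrix $\Gamma$ has positive
increments. We have $\Gamma_{00}=\sum_iN^i$ and, by Parseval's identity in $L^2(\pi)$,
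$\Gamma_{jl}=\delta_{jl}t+\sum_{i\in\Sigma_c}p^i_{jl}(N^i_t-t)$ for $j,l\ge1$. The
other entries vanish. Thus (\ref{lin}) reads
\begin{equation}\label{gam}
d\sigma=\sum_j\big(C_j\sigma_-\,dZ_j'+\sigma_-C_j^*\,d\bar Z_j'\big)
+\sum_{j,l}C_j\sigma_-C_l^*\,d\Gamma_{jl}.
\end{equation}

\textit{Step 2: lifting to vectors.} Given a solution $\sigma$, we construct a
predictable process $\psi$ such that, almost everywhere in time and on the product
space, $\E'\psi_t\psi_t^*\le\sigma_t$ and
\begin{equation}\label{vec}
\langle x,\psi_t\rangle=\langle x,\psi_0\rangle+\sum_j\int_0^t\langle C_j^*x,\psi\rangle\,dZ_j,\qquad x\in D .
\end{equation}
Write $\Pi=\Pi_r$. On the range of $\Pi$ define
$$S=\Pi\sigma\Pi+r^{-1}\Pi,\qquad M=\sigma_-\Pi S_-^{-1},\qquad \hat C_j=\Pi C_jM .$$
The matrices $\hat C_j$ are locally bounded and $(\cF_t)$-predictable. We have
$\hat C_jS_-=\Pi C_j\sigma_-\Pi$. Also $MS_-M^*\le\sigma_-$, because
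$B(B^*B+r^{-1})^{-1}B^*\le I$ for $B=\sigma_-^{1/2}\Pi$. Hence $S$ solves (\ref{gam})
with coefficients $\hat C_j$ and the additional positive term
$$\sum_{j,l}\Pi C_j(\sigma_--MS_-M^*)C_l^*\Pi\,d\Gamma_{jl}.$$

Let $d\phi=\sum_j\hat C_j\phi_-dZ_j$ and $\phi_0=\Pi\psi_0$. By It\^o's formula and
localization, $S'=\E'\phi\phi^*$ solves the same equation without the additional term,
and $S'_0\le S_0$. Between jumps of $N$, the flow of the homogeneous equation is
invertible. It preserves positivity, since it has the form $B\mapsto\E'\Phi B\Phi^*$
with $\Phi$ the flow of $\phi$. At a jump of $N^i$ it acts by the positive map
$B\mapsto(I-\hat C_0)B(I-\hat C_0)^*+\sum_{j,l\ge1}p^i_{jl}\hat C_jB\hat C_l^*$.
Variation of constants gives $S'\le S$.

Put $\psi^{(r)}=M\phi_-$. Then $\E'\psi^{(r)}\psi^{(r)*}\le MS_-M^*\le\sigma_-$. For $x$
in the range of $\Pi$, $\langle x,\phi_t\rangle$ equals the right side of (\ref{vec})
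with $\psi^{(r)}$ in the integrals. Since
$\phi_--\Pi\psi^{(r)}=r^{-1}S_-^{-1}\phi_-$,
$$\E'|\langle x,\phi_--\psi^{(r)}\rangle|^2\le r^{-2}\langle x,S_-^{-1}x\rangle\le\|x\|^2/r .$$
Let $\psi$ be a weak limit point of $(\psi^{(r)})$ in the $L^2$ space of predictable
processes. The integrals in (\ref{vec}) are bounded linear maps on this space, and the
constraint $\E'\psi\psi^*\le\sigma$ is closed and convex. So $\psi$ has the required
properties.

\textit{Step 3: norms cannot decrease.} Let $\xi$ be a square integrable solution of
(\ref{vec}) with initial value $\xi_0$. Under (A3) we allow additional terms
$f\,dt+\sum_{j\in J}g_jdZ_j$, with $f,g_j$ square integrable. The predictable brackets
of $Z_1,\dots,Z_m$ are $\delta_{jl}t$, and the contributions of $Z_0$ to the drift of
a quadratic form cancel. By It\^o's formula, $\langle\xi,A_s\xi\rangle$ is thus a
uniformly integrable martingale plus the time integral of
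$$\langle\xi,\cL_u^*(A_s)\xi\rangle+2\re\langle\xi,A_sf\rangle
+\sum_{j\in J}\big(2\re\langle C_j\xi,A_sg_j\rangle+\langle g_j,A_sg_j\rangle\big).$$
Let $\vartheta\ge0$ be adapted, absolutely continuous and nonincreasing, with
$\vartheta_0=1$ and $\E\int_0^T|\dot\vartheta|\,\|\xi\|^2<\infty$. Using (A2) and
letting $s\to\infty$, we obtain for almost every $t$
\begin{equation}\label{low}
\E\,\vartheta_t\|\xi_t\|^2\ge\E\|\xi_0\|^2+\E\int_0^t\big(\dot\vartheta\|\xi\|^2+\vartheta\beta\big),
\end{equation}
where $\beta=2\re\langle\xi,w\rangle+\sum_J\|g_j\|^2$ and $w=f+\sum_JC_j^*g_j$.

With $\xi=\psi$ and $\vartheta=1$ this gives $\E\|\psi_t\|^2\ge1=\E z_t$. Hence
$\E'\psi\psi^*=\sigma$ almost everywhere. If $\tilde\sigma$ is another solution with
the same control and lift $\tilde\psi$, then $\E\|\psi_t+\tilde\psi_t\|^2\ge4$. So
$\psi=\tilde\psi$, and $\sigma=\tilde\sigma$.

\textit{Step 4: closed loop.} Let $\sigma,\tilde\sigma$ be closed-loop solutions with
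controls $u,\tilde u$, and put $h=\E'\|\psi-\tilde\psi\|^2$. Normalizing the two lifts
gives $\tilde z\|\rho-\tilde\rho\|_1^2\le16h$, so
$\tilde z\dist(u,\tilde u)^2\le ch$. If $\Lambda$ is an energy, Gronwall's lemma for
$\E\Tr((I-A_s)\tilde\sigma_t)$ and monotone convergence give
$\E\Tr(\Lambda\tilde\sigma_t)\le e^{ct}\Tr(\Lambda\rho_0)$. Therefore (\ref{low})
applies to $\xi=\psi+\tilde\psi$, with control $u$ and
$$f=(G(\tilde u)-G(u))\tilde\psi,\qquad g_j=(C_j(\tilde u)-C_j(u))\tilde\psi .$$
By (A3), $2\re\langle\tilde\psi,w\rangle+\sum_J\|g_j\|^2=0$. Consequently
$$-\E'\beta=\E'\Big(\sum_J\|g_j\|^2-2\re\langle\psi-\tilde\psi,w\rangle\Big)\le c_0\ell h,
\qquad \ell=\Tr(\Lambda\tilde\rho)^{1/2}\mathbf 1_{\tilde z>0},$$
for a constant $c_0$. Choose $\vartheta_t=\exp(-c_0\int_0^t\ell)$. The nonnegative
martingale $\tilde z$ is absorbed at zero, and $\ell$ is locally integrable before
that time. So $\vartheta$ is absolutely continuous, and positive where $\tilde z>0$.
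Since $z$ and $\tilde z$ are martingales,
$$2\E\,\vartheta_t(z_t+\tilde z_t)=4+2\E\int_0^t\dot\vartheta\,(z+\tilde z),$$
which also gives the integrability required in Step 3. Subtracting (\ref{low}) yields
$\E\,\vartheta_th_t\le\E\int_0^t(\dot\vartheta h-\vartheta\E'\beta)\le0$. Thus
$\sigma=\tilde\sigma$ where $\tilde z>0$. As $\E z_t=\E\tilde z_t$, both vanish
elsewhere.
\end{pf}

\subsection{Conversion of Strategies}

This subsection is classical: only reference laws occur, and the system plays no role.
We write $(u,\bar Y)$ for the control and centered record of an original strategy,
discrete or not, and $(\hat u,\hat Y)$ for those of the converted one.

\begin{pr}\label{convert}
To each strategy of level $n$ one can associate a continuous-time strategy, and to each
continuous-time strategy one of level $n$, with a coupling of the two reference laws,
such that the following holds. For every $f\in C(\U)$ and $t\le T$,
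$$\int_0^t\big(f(u)-f(\hat u)\big)dt'\to0,\qquad
\int_0^tf(u)\,d\bar Y-\int_0^tf(\hat u)\,d\hat Y\to0$$
in $L^2$ as $n\to\infty$, uniformly over the original strategy.
\end{pr}

\begin{pf}
Put $\delta=\lceil\sqrt n\rceil/n$. Partition $\U$ into $\nu\le n^{1/4}$ Borel cells
$\U_\alpha$ whose maximal diameter tends to zero, and pick $v_\alpha\in\U_\alpha$. Note
that $\nu\delta\to0$.

\textit{Step 1: blocks.} A block is a piece of centered record of duration $\delta$. A
discrete and a continuous block can be coupled so that their total increments differ by
$o(\delta)$ in mean square. Indeed, generate the discrete block by drawing $n\delta$
symbols with law $\pi$ and independently overwriting each by $i\in\Sigma_c$ with
probability $1/n$. Overwriting changes the increment of $W^n$ by $O(\delta/n)$ in mean
square. Before overwriting, this increment can be coupled to $W_\delta$ with mean square
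error $o(\delta)$, by the central limit theorem and equality of second moments. At each
step, the increment of $N^n$ can be coupled to that of $N$, which has the same mean,
with mean square error $O(n^{-2})$. These errors add up to $O(\delta/n)$. The rest of
the continuous block is drawn from its conditional law.

\textit{Step 2: tapes.} Extend the original strategy after $T$ so that it spends an
infinite time in each cell. Define clocks $t^\alpha$ and tapes $\Theta^\alpha$ by
$$t^\alpha(t)=\int_0^t\mathbf 1_{u\in\U_\alpha}dt',\qquad
\Theta^\alpha(t^\alpha(t))=\int_0^t\mathbf 1_{u\in\U_\alpha}d\bar Y .$$
This is consistent, since the last integral is constant wherever the clock is. Let
$\theta$ be a finite stopping time, on the grid in the discrete case. Then:
\begin{quote}
$(*)$ the unread tapes
$\Theta^\alpha(t^\alpha(\theta)+\cdot)-\Theta^\alpha(t^\alpha(\theta))$ are independent
copies of $\bar Y$, independent of $\cF_\theta$.
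\end{quote}
In continuous time, let $\varphi$ be the L\'evy exponent of $\bar Y$, and let $g_\alpha$
be left-continuous step functions with compact support. Put
$g_t=g_\alpha(t^\alpha(t)-t^\alpha(\theta))$ when $u_t\in\U_\alpha$. The process
$\exp(i\int_\theta^tg\cdot d\bar Y-\int_\theta^t\varphi(g))$ is a bounded martingale
after $\theta$, and $\int_\theta^\infty\varphi(g)=\sum_\alpha\int\varphi(g_\alpha)$ is
deterministic. This identifies the conditional characteristic functional and proves
$(*)$. In discrete time, divide by the product of the one-step characteristic functions
instead; small $g_\alpha$ suffice because the symbols are bounded.

\textit{Step 3: the new strategy.} Cut each tape into blocks. The block
$[k\delta,(k+1)\delta]$ of tape $\alpha$ is \textit{opened} when $t^\alpha$ first reaches
$k\delta$. List the blocks $B_1,B_2,\dots$ in order of opening, breaking ties by
$\alpha$. Let $\alpha_l$ be the tape of $B_l$ and $\theta_l$ its opening time. Then
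$\theta_l$ is a stopping time, and $\alpha_1,\dots,\alpha_l$ are
$\cF_{\theta_l}$-measurable. The block $B_l$ is the beginning of the unread tape
$\alpha_l$. The earlier blocks are determined by $\cF_{\theta_l}$ and the
\textit{other} unread tapes. By $(*)$, $B_l$ has the law of a block and is independent
of $(\alpha_1,B_1,\dots,B_{l-1},\alpha_l)$.

Using fresh randomness and the coupling of Step 1, draw from $B_l$ a block $\hat B_l$ of
the other type. Let $\hat Y$ be the concatenation of the $\hat B_l$, and let
$\hat u=v_{\alpha_l}$ on $((l-1)\delta,l\delta]$. Each $\hat B_l$ is independent of
$(\alpha_1,\hat B_1,\dots,\hat B_{l-1},\alpha_l)$. Hence $(\hat u,\hat Y)$ has the
reference law of the following strategy: use the seed to draw $\alpha_l$ from its
conditional law given $(\alpha_k,\hat B_k)_{k<l}$, and apply $v_{\alpha_l}$ for a time
$\delta$. We enlarge the space so that it carries this seed.

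\textit{Step 4: the error.} Replacing $f$ by $f(v_\alpha)$ on each cell costs $o(1)$ in
$L^2$. Let $l_t$ be the number of blocks opened by time $t$, so that
$t<l_t\delta\le t+\nu\delta$. The time integrals then differ by at most
$2\nu\delta\|f\|_\infty$. For the others, compare successively
$$\sum_\alpha f(v_\alpha)\Theta^\alpha(t^\alpha(t)),\qquad
\sum_{l\le l_t}f(v_{\alpha_l})B_l(\delta),\qquad
\sum_{l\le l_t}f(v_{\alpha_l})\hat B_l(\delta),\qquad \int_0^tf(\hat u)d\hat Y,$$
where $B_l(\delta)$ is the total increment. The first two differ by unread parts of
blocks, with mean square $O(\nu\delta)$ by $(*)$. The second and third differ by a
martingale in $l$, evaluated at $l_t\le T/\delta+\nu$. By Doob's inequality the mean
square is $(T/\delta+\nu)\,o(\delta)$. The third is
$\int_0^{l_t\delta}f(\hat u)d\hat Y$, and Doob's inequality on $[t,t+\nu\delta]$ bounds
its mean square distance to the fourth by $O(\nu\delta)$. No bound depends on the
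strategy.
\end{pf}

\subsection{Uniform Approximation}

We use the following case of Theorems 2.2 and 5.4 of Kurtz and Protter \cite{KP}. The
arrow $\Rightarrow$ denotes convergence in law for the Skorohod topology.

\begin{thm}[Kurtz--Protter]\label{KP}
Let $K^n$ be finite-dimensional semimartingales starting at zero, each with its own
filtration. Suppose that $K^n$ is the sum of a martingale and a process of finite
variation, whose expected quadratic variation and expected total variation,
respectively, are bounded in $n$.
\begin{enumerate}
\item If $\phi^n$ is adapted and c\`adl\`ag and $(\phi^n,K^n)\Rightarrow(\phi,K)$, then
$K$ is a semimartingale and
$(\phi^n,K^n,\int\phi^n_-dK^n)\Rightarrow(\phi,K,\int\phi_-dK)$.
\item If $K^n\Rightarrow K$ and $dx^n=\sum_bE_bx^n_-dK^{n,b}$, with fixed matrices $E_b$
and a fixed initial value, then $(K^n,x^n)\Rightarrow(K,x)$, where $x$ solves the same
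equation driven by $K$.
\end{enumerate}
\end{thm}

For a continuous-time strategy, let $\sigma^{[r]}$ be the $r\times r$ matrix solution of
$d\sigma^{[r]}=dK^{[r]}(\sigma^{[r]}_-)$, $\sigma_0^{[r]}=\Pi_r\rho_0\Pi_r$, with the
driver
\begin{equation}\label{driver}
K^{[r]}_t=\int_0^t\Pi_r\cL_u(\cdot)\Pi_r\,dt'+\sum_b\int_0^t\Pi_r\cM^b_u(\cdot)\Pi_r\,d\bar Y^b .
\end{equation}
By (\ref{disc}), $\sigma^{n,[r]}$ solves the same equation with a driver which differs
from (\ref{driver}), written with $\bar Y^n$, by a term whose supremum tends to zero in
$L^2$, uniformly over strategies. We append the record to each driver.

For fixed $r$, the drifts and predictable brackets of the drivers grow by at most
$c(\epsilon+1/n)$ in a time $\epsilon$. By Aldous' criterion, any sequence of drivers,
with $n\to\infty$ in the discrete case, is tight, and its limits have no fixed
discontinuity. Theorem \ref{KP} applies to such sequences. By Gronwall's lemma, the
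truncated solutions are bounded in $L^2$ for fixed $r$, uniformly in $t\le T$, in $n$
and in the strategy. Put $\Delta(r)=\limsup_n\Delta(n,r)$, which tends to zero.

\begin{pr}\label{exist}
Every continuous-time strategy has a unique solution. For $t\le T$ and $\epsilon>0$,
$$\E\|\sigma_t-\sigma^{[r]}_t\|_1\le\Delta(r),\qquad
\Q\Big[\sup_{t\le T}\|\sigma_t-\sigma^{[r]}_t\|_1>\epsilon\Big]\le\Delta(r)/\epsilon .$$
\end{pr}

\begin{pf}
Convert the strategy to level $n$. By Proposition \ref{convert} and tightness, the
drivers converge in law. So
$(\sigma^{n,[r]},\sigma^{n,[r']})\Rightarrow(\sigma^{[r]},\sigma^{[r']})$. In particular
$\sigma^{[r]}\ge0$, and the $L^2$ bound gives $\E\Tr\sigma^{[r]}_t\ge1-\Delta(r)$.

Apply the definition of $\Delta(n,r)$ at time $[nt]$, and at the first time when
$\|\sigma^{n,[r]}-\sigma^{n,[r']}\|_1>\epsilon$, capped at $[nT]$. In the limit we
obtain both inequalities for $\sigma^{[r]}-\sigma^{[r']}$, with $\Delta(r)+\Delta(r')$
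in place of $\Delta(r)$. Hence $\sigma^{[r]}$ converges, uniformly in probability and in
$L^1$ at each time, to a positive c\`adl\`ag process $\sigma$ satisfying the stated
bounds.

Tested on given vectors of $D$, equation (\ref{lin}) holds for $\sigma^{[r]}$ when $r$ is
large, and it passes to the limit. Finally, $\Tr\sigma^{[r]}$ is a supermartingale,
because $\Tr\Pi_r\cL_u(B)\Pi_r=\lim_n\Tr\Pi_r\cL^n_u(B)\Pi_r\le0$ for positive
$r\times r$ matrices $B$. So $z$ is a supermartingale of mean one, that is, a martingale.
Uniqueness is Proposition \ref{uniq}.
\end{pf}

The \textit{data} $\mathsf X$ of an experiment are its seed and its record on $[0,T]$.
Its \textit{run} is
$$\mathsf R=\big((Y,\rho),\ dt\,\delta_{u_t}(du)\big)\in
\mathbb X=\mathcal D\big([0,T],\mathbb R^{d+\lambda}\times\cS\big)\times\mathbb M .$$
Here $\mathcal D$ carries the Skorohod metric, and $\mathbb M$ is the compact space of
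measures on $[0,T]\times\U$ with first marginal $dt$, with a metric for weak
convergence. We can now state the main result.

\begin{thm}\label{main}
Assume (A1) and (A2). There is a sequence $\varepsilon_n\to0$ with the following
property. Take any continuous-time strategy and convert it to level $n$, or take any
strategy of level $n$ and convert it to continuous time. Mark the converted experiment
by a hat.
\begin{enumerate}
\item The two physical laws have a coupling under which
$\dist(\mathsf R,\hat{\mathsf R})\le\varepsilon_n$ with probability at least
$1-\varepsilon_n$.
\item A Markov kernel produces from $\hat{\mathsf X}$ simulated data $\mathsf X'$ such
that, for every weakly measurable operator-valued function $O$ with $\|O\|\le1$,
$$\big|E_{\PP}\Tr[O(\mathsf X)\rho_T]-E_{\hat\PP}\Tr[O(\mathsf X')\hat\rho_T]\big|\le\varepsilon_n .$$
In particular, the laws of $\mathsf X$ and $\mathsf X'$ are within $\varepsilon_n$ in
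total variation.
\end{enumerate}
Given the original strategy as a function of its data, the conversion and the kernel do
not depend on $\cH_0$, on $\rho_0$ or on the interactions. Moreover, for any sequence of
strategies of levels $n\to\infty$, the physical laws of the runs are tight.
\end{thm}

\begin{pf}
It is enough to show that the errors vanish along an arbitrary sequence of original
strategies, with $n\to\infty$. We work under the coupling $\Q$ of Proposition
\ref{convert}.

Fix $r$, and take a joint limit point of the two drivers and the two truncated
solutions. By Proposition \ref{convert} the limit drivers are equal. Apply Theorem
\ref{KP} to each experiment in its own filtration. Each limit solution is the same
measurable function of its driver, so the limit solutions are equal too. Hence the
Skorohod distance between the pairs formed by record and truncated solution tends to
zero in probability. By the $L^2$ bounds,
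$\E\|\sigma_T^{[r]}-\hat\sigma_T^{[r]}\|_1\to0$.

Propositions \ref{trunc} and \ref{exist} remove the truncation, uniformly over
strategies. Thus the distance between the pairs formed by record and untruncated
solution tends to zero in $\Q$-probability, and
\begin{equation}\label{L1}
\E\|\sigma_T-\hat\sigma_T\|_1\to0 .
\end{equation}
The same approximation shows that these pairs are tight under $\Q$, and that $z_T$ and
$\hat z_T$ are uniformly integrable. The distance between the occupation measures tends
to zero by Proposition \ref{convert}.

By uniform integrability, tightness and convergence in probability also hold under
$\PP=z_T\Q$. Optional stopping gives $\PP[\inf_tz_t<\epsilon]\le\epsilon$. For nonzero
positive operators,
$$\big\|B/\Tr B-B'/\Tr B'\big\|_1\le2\|B-B'\|_1/\Tr B .$$
So the runs are tight and $\dist(\mathsf R,\hat{\mathsf R})\to0$ under $\PP$. By
(\ref{L1}), $\PP$ and $\hat\PP=\hat z_T\Q$ are close in total variation. A maximal
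coupling of these two measures proves the first assertion, and tightness holds under
$\hat\PP$ as well.

For the second assertion, take as kernel the conditional law of $\mathsf X$ given
$\hat{\mathsf X}$ under $\Q$. It does not involve the system. As $\hat\sigma_T$ is a
function of $\hat{\mathsf X}$, the difference to be estimated equals
$\E\Tr[O(\mathsf X)(\sigma_T-\hat\sigma_T)]$, and (\ref{L1}) concludes.
\end{pf}

\noindent\textbf{Remark}: Some conversion is unavoidable. A Borel strategy fed directly
with $Y^n$ can detect that this record lives on a lattice, and act differently from the
way it acts on $Y$.

\subsection{Closed-Loop Convergence}

For a continuous state feedback no conversion is needed.

\begin{thm}\label{closed}
Assume (A1) and (A2). Let $F:[0,T]\times\cS\to\U$ be continuous and let
$u_k=F(k/n,\rho^n_k)$. The physical laws of $(Y^n,\rho^n)$ are tight, and each limit
point is the physical law of $(Y,\rho)$ for a closed-loop solution. If in addition (A3)
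holds and $F$ is Lipschitz in $\rho$, uniformly in $t$, then this law is unique and the
whole sequence converges.
\end{thm}

\begin{pf}
By the previous proof, we may assume $(Y^n,\sigma^n)\Rightarrow(Y,\sigma)$ under the
reference laws, with $z_T^n$ uniformly integrable. The increments of $Y^n$ are
independent of the past. Hence $Y$ is a Brownian and Poisson noise for the filtration of
$(Y,\sigma)$, and $z$ is a martingale.

For $x\in D$, the functions
$\langle x,\cL_u(\sigma)x\rangle$ and $\langle x,\cM^b_u(\sigma)x\rangle$, evaluated at
$u=F(t,\sigma/\Tr\sigma)$, are continuous in $(t,\sigma)$. This includes $\sigma=0$,
since they are $O(\Tr\sigma)$. Their discrete counterparts converge uniformly on bounded
sets. The first part of Theorem \ref{KP} therefore takes (\ref{disc}) to (\ref{lin}).

Almost surely, either $\inf_tz_t>0$ or $z_T=0$. At such paths $z_T\Phi(Y,\sigma/z)$ is a
continuous functional, for any bounded continuous $\Phi$. Uniform integrability then
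gives convergence of the physical laws. The last assertion follows from Proposition
\ref{uniq} and the Yamada--Watanabe theorem, by which pathwise uniqueness implies
uniqueness of the joint law of noise and solution \cite{Ku}.
\end{pf}

\noindent\textbf{Remark}: Continuity of $F$ alone does not give uniqueness. For a
two-level system with $C=0$, let the control rotate
$\cos\theta\,e_1+\sin\theta\,e_2$ at speed $u$. The feedback
$\langle e_2,\rho e_2\rangle^{1/4}$ gives $\dot\theta=|\sin\theta|^{1/2}$, which has
several solutions starting from $0$.
\smallskip

\noindent\textbf{Remark}: As in \cite{P1}, the coefficients may also depend on time, if
they are jointly continuous and the assumptions hold uniformly in time. The only change
in Sections 1 and 2 is that the integrands of (\ref{driver}) are approximated by step
functions of time before Proposition \ref{convert} is applied.

\section{Examples and Applications}

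\subsection{Bounded and Unbounded Couplings}

In the first two examples the interaction is
$e^{-iH(u)/n}\exp\big((\mathbf C-\mathbf C^*)/\sqrt n\big)$, where $\mathbf C$ is the
closure of $\sum_{j\ge1}C_j(u)\otimes|X_j\rangle\langle X_0|$. Taylor's formula on $D$
gives (A1).
\smallskip

\noindent\textbf{Bounded couplings.} Let $H(u)=H_0+H_1(u)$, where $H_0$ is any
self-adjoint operator, and $H_1(u)=H_1(u)^*$ and $C_j(u)$ are bounded and norm
continuous. By the Weyl--von Neumann theorem, we may choose the basis in the domain of
$H_0$ so that $H_0$ is diagonal up to a compact operator. Take $A_s=\Pi_s$, which
commutes with the diagonal part. The operators $\cL_u^*(\Pi_s)$ are then bounded by a
constant $c$ and tend strongly to zero, uniformly in $u$. Choose $l_s\to\infty$ so slowly
that $\epsilon_s=\sup_u\|\cL_u^*(\Pi_s)\Pi_{l_s}\|\to0$. Then (A2) holds with
$R_s=2\epsilon_sI+c(I-\Pi_{l_s})$.
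\smallskip

\noindent\textbf{A driven cavity.} Let $(e_k)_{k\ge0}$ be the Fock basis and $a$ the
annihilation operator. Let $H(u)=\varphi(a^*a)+H_1(u)$, with $\varphi$ any real function
and $H_1(u)$ a symmetric polynomial of degree at most two in $a,a^*$. This operator is
essentially self-adjoint on $D$ by Carleman's criterion. Each coupling may be a
polynomial of degree at most one, a multiple of $a^*a$ or of a power of $a$, or a
combination of $a^2$ and $I$. All coefficients are continuous in $u$. This covers Kerr
cavities, thermal baths, quadrature measurements and two-photon dissipation.

We claim that $\Lambda=(a^*a+1)^2$ is an energy. With $\Lambda_s=\min(\Lambda,s)$, this
means $\cL_u^*(\Lambda_s)\le c\Lambda_s$ on $D$. Functions of $a^*a$ contribute zero, and
powers of $a$ contribute nonpositive diagonal terms. Adding a constant to $a^2$ amounts
to adding a quadratic Hamiltonian. There remain $i[H_1,\Lambda_s]$ and, for couplings of
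degree one, $\frac12(C^*[\Lambda_s,C]+[C^*,\Lambda_s]C)$. These matrices have five
diagonals. Their entries in row $k$ are $O((k+1)^2)$ and vanish if $k-1\ge\sqrt s$, so
they are $O(\min((k+1)^2,s))$. A Hermitian matrix is dominated by the diagonal matrix of
its absolute row sums, and the claim follows.

Theorem \ref{main} thus applies for every initial state. Assumption (A3) holds if the
couplings are uncontrolled, $H_1$ has Lipschitz coefficients and
$\Tr(\Lambda\rho_0)<\infty$.
\smallskip

\noindent\textbf{Explosion caused by feedback.} One cannot replace (A2) by non-explosion
under all open-loop controls. Take a basis $e_{k,s}$ with $k\ge0$ and $s\in\{-1,0,1\}$,
the control set $\{-1,1\}$, $m=3$ and $P_i=|X_i\rangle\langle X_i|$. With
$w_k=1-e^{-2^k/n}$, put
$$L_0e_{k,0}=e_{k,0},\qquad L_0e_{k,\pm1}=\sqrt{1-w_k}\,e_{k,\pm1},\qquad
L_3e_{k,-u}=\sqrt{w_k}\,e_{k,0},$$
$$L_1e_{k,u}=\sqrt{w_k/2}\,e_{k+1,1},\qquad L_2e_{k,u}=\sqrt{w_k/2}\,e_{k+1,-1},$$
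all other images being zero. Then (A1) holds. Start from $e_{0,1}$. After each upward
jump the sign is a fair coin, independent of the next waiting time. Under any open-loop
control, the level therefore exceeds $k$ with probability at most $2^{-k}$. But the
record reveals the sign, and a feedback can copy it. Level $k$ is then reached in mean
time at most $2+k/n$, hence before $T=5$ with probability at least $1/2$ when $n\ge2k$.
The states $\rho^n_T$ are not tight.

\subsection{A Rate for the Spin Chain}

For two-level probes, the passage from discrete to continuous time can be made without
blocks, at the price of a small change of clock. We use Skorohod's embedding.

\begin{pr}\label{rate}
Let $m=1$ and let the observable have two eigenvalues. Suppose that $G$ and $C=C_1$ are
norm continuous with norms at most $M$, and that
$$\|L^n_0-I-G/n\|\le Mn^{-3/2},\qquad\|L^n_1-C/\sqrt n\|\le M/n .$$
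There are stopping times $0=\tau_0<\tau_1<\cdots$ of $Y$, and outcomes $\omega_k$ read
from $Y$ on $[\tau_{k-1},\tau_k]$, independent with law $(q_i)$ under $\Q$, with the
following property. For any strategy $(u_k)$ of level $n\ge n_0$, the solution with
control $u_k$ on $(\tau_k,\tau_{k+1}]$ satisfies
$$\E\|\sigma_{\tau_k}-\sigma^n_k\|_1\le c/\sqrt n,\qquad
\E|\tau_k-k/n|^2\le c/n\qquad(k\le nT).$$
The constants $c$ and $n_0$ depend only on $M$, $T$ and the observable.
\end{pr}

\begin{pf}
We follow a purification of $\rho_0$. For a nondiagonal observable, one discrete step
applies $V^n=L_0+\gamma\chi_1(\omega)L_1$, where $\gamma=\gamma_{11}$ has modulus one.
Let $\tau$ be the first time at which $\sqrt nW$ hits one of the two values of $\chi_1$,
and let $\omega$ be the corresponding outcome. Then $\omega$ has law $\pi$,
$\E\tau=1/n$, and $n\tau$ has a fixed law with an exponential tail. Let $V$ be the flow
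of $d\psi=G\psi\,dt+\gamma C\psi\,dW$ at time $\tau$.

For a diagonal observable, let $\tau=-\log(1-1/n)$, and let $\omega$ indicate whether
$N_\tau>0$. Then $V^n$ equals $\sqrt nL_1$ if there is a count and
$(1-1/n)^{-1/2}L_0$ otherwise. Let $V$ be the flow of
$d\psi=(G+\frac12)\psi\,dt+(C-I)\psi_-dN$ at time $\tau$.

In both cases $V$ and $V^n$ preserve mean square norms, and for unit vectors $y$,
$$\E\|Vy-y\|^2\le\frac cn,\qquad\E\|(V-V^n)y\|^2\le\frac c{n^2},\qquad
\|\E(V-V^n)y\|\le\frac c{n^{3/2}} .$$
In the diagonal case, distinguish between zero, one and more counts. In the other case,
write
$$Vy=y+\tau Gy+\gamma W_\tau Cy+\int_0^\tau G(\psi-y)\,dt+\gamma\int_0^\tau C(\psi-y)\,dW,$$
and use the tail of $\tau$ together with $\E\|\psi_t-y\|^4\le ct^2e^{ct}$.

Repeat this construction after each $\tau_k$. Let $h_k$ be the mean square distance
between the two vectors after $k$ steps. The three bounds give
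$$h_{k+1}\le h_k+cn^{-3/2}\sqrt{h_k}+cn^{-2}\le(1+1/n)h_k+c'n^{-2}.$$
Hence $h_k\le c/n$ for $k\le nT$, which implies the first estimate. The second holds
because the increments of $(\tau_k)$ are independent copies of $\tau$.
\end{pf}

\subsection{Convergence of Optimal Control Problems}

Discrete and continuous optimal control problems are both formulated in \cite{P1}.
Theorem \ref{main} connects them. Let $\Phi$ be a bounded continuous function on
$\mathbb X$, for instance $\int_0^Tf(t,\rho_t,u_t)dt+g(\rho_T)$ with $f,g$ bounded and
continuous. The cost of a strategy is $E_\PP\Phi(\mathsf R)$.

\begin{thm}\label{opt}
Assume (A1) and (A2). The difference between the cost of a strategy and that of its
conversion tends to zero, uniformly over strategies and in both directions. Hence the
optimal cost at level $n$ converges to the optimal continuous-time cost, and conversion
preserves asymptotic optimality.
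\end{thm}

\begin{pf}
Along any sequence of strategies, the discrete runs are tight, and their distance to the
coupled continuous runs tends to zero in probability. So the expectations of $\Phi$
differ by $o(1)$. Taking infima in both directions gives the other assertions.
\end{pf}

In finite dimension, convergence of optimal values of this kind is classical \cite{KD}.
Theorem \ref{opt} adds unbounded operators, and one conversion of strategies which
serves for all such costs and all systems satisfying (A1) and (A2).

\begin{thebibliography}{99}
\bibitem{AP} S. Attal, Y. Pautrat, From repeated to continuous quantum interactions,
\textit{Ann. Henri Poincar\'e} 7 (2006).
\bibitem{BH} A. Barchielli, A. S. Holevo, Constructing quantum measurement processes via
classical stochastic calculus, \textit{Stochastic Process. Appl.} 58 (1995).
\bibitem{BvH} L. Bouten, R. van Handel, Discrete approximation of quantum stochastic
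models, arXiv:0803.4383.
\bibitem{BvHJ} L. Bouten, R. van Handel, M. R. James, A discrete invitation to quantum
filtering and feedback control, \textit{SIAM Rev.} 51 (2009).
\bibitem{CF} A. M. Chebotarev, F. Fagnola, Sufficient conditions for conservativity of
minimal quantum dynamical semigroups, \textit{J. Funct. Anal.} 153 (1998).
\bibitem{DHK} D. D\"urr, G. Hinrichs, M. Kolb, On a stochastic Trotter formula with
application to spontaneous localization models, arXiv:1103.4018.
\bibitem{EK} S. N. Ethier, T. G. Kurtz, \textit{Markov Processes: Characterization and
Convergence}, Wiley, 1986.
\bibitem{Fi} A. Figalli, Existence and uniqueness of martingale solutions for SDEs with
rough or degenerate coefficients, \textit{J. Funct. Anal.} 254 (2008).
\bibitem{Ho} A. S. Holevo, On dissipative stochastic equations in a Hilbert space,
\textit{Probab. Theory Related Fields} 104 (1996).
\bibitem{JKV} A. Jacquier, K. Kardaras, A. Viot, Stochastic limits of quantum repeated
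measurements, arXiv:2512.11462.
\bibitem{Kn} F. B. Knight, A reduction of continuous square-integrable martingales to
Brownian motion, \textit{Lecture Notes in Math.} 190, Springer, 1971.
\bibitem{Ko1} V. N. Kolokoltsov, On the mathematical theory of quantum stochastic
filtering equations for mixed states, arXiv:2505.14605.
\bibitem{Ko2} V. N. Kolokoltsov, Quantum filtering and propagation of chaos for open
quantum systems, with applications to quantum feedback control and quantum mean-field
games, arXiv:2607.08507.
\bibitem{Ku} T. G. Kurtz, Weak and strong solutions of general stochastic models,
\textit{Electron. Commun. Probab.} 19 (2014).
\bibitem{KP} T. G. Kurtz, P. Protter, Weak limit theorems for stochastic integrals and
stochastic differential equations, \textit{Ann. Probab.} 19 (1991).
\bibitem{KD} H. J. Kushner, P. Dupuis, \textit{Numerical Methods for Stochastic Control
Problems in Continuous Time}, 2nd ed., Springer, 2001.
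\bibitem{LC} L. Le Cam, \textit{Asymptotic Methods in Statistical Decision Theory},
Springer, 1986.
\bibitem{MR} C. M. Mora, R. Rebolledo, Basic properties of nonlinear stochastic
Schr\"odinger equations driven by Brownian motions, \textit{Ann. Appl. Probab.} 18 (2008).
\bibitem{P1} C. Pellegrini, Poisson and diffusion approximation of stochastic
Schr\"odinger equations with control, arXiv preprint, March 2008.
\bibitem{P2} C. Pellegrini, Markov chains approximation of jump-diffusion stochastic
master equations, \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010).
\end{thebibliography}

\end{document}
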